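# Efficiency Loss in Network Resource Allocation with Private Utilities and Few Rounds of Bidding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johari and Tsitsiklis showed that when users with concave utilities bid for the links of a network under complete information, at least 3/4 of the maximum aggregate utility is retained. We ask how much any mechanism can retain when utilities are private and independently distributed, and there is time for only $t$ rounds of messages of polynomial length. With $J$ links, the optimal worst case ratio of maximum to achieved expected utility is $(1+o(1))\ln J/\ln\ln J$ for one round, $\Theta(\sqrt{(\ln J)/t})$ for $2\le t\le\ln J$, and $1+\Theta((\ln J)/t)$ for $\ln J\le t\le J^{1/13}$. In particular, $\Theta(\log J)$ rounds are necessary and sufficient to recover the fraction 3/4. The lower bounds hold even for obedient users and superpolynomially long messages, and the upper bounds hold at every Bayes–Nash equilibrium. For one round, the optimum is attained by a separate market at each link. For several rounds, our mechanisms are centralized and depend on the prior.

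## 1 Introduction

A network manager who does not know what bandwidth is worth to its users can ask them to bid for it. In the market of Kelly [1], capacity is divided in proportion to the bids. Johari and Tsitsiklis [2] ran such a market at every link, and proved that each pure Nash equilibrium achieves at least 3/4 of the maximum aggregate utility. Their theorem permits any nonnegative, nondecreasing, continuous concave utility of the vector of resources a user receives. It therefore suggests that short messages and local markets can cope with very complicated preferences.

To play such an equilibrium, however, a user must already know the prices. The closing section of [2] points out that real users have limited information and learn by interacting with the network, for instance through the price feedback of [3], and calls for a theory that takes this into account. Uncertainty does little harm on a single link, where Bayes–Nash equilibria with independent types retain half of the optimum [4, 5]. On networks it does much more. Christodoulou, Sgouritsa, and Tang [6] showed that proportional allocation can then lose a factor $\sqrt J/2$, where $J$ is the number of links. Other market rules have been studied under complete information [7, 8]. This leaves open whether a better rule can restore a constant guarantee under private information, and, if it cannot, how much interaction is needed.

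We answer both questions for independent types. Define the *loss factor* as the maximum expected aggregate utility divided by the expected aggregate utility achieved. With messages of polynomial length, the best worst case loss factor is as follows.

| Number of rounds | Optimal loss factor |
|---|---|
| $t=1$ | $(1+o(1))\,\ln J/\ln\ln J$ |
| $2\le t\le \ln J$ | $\Theta\big(\sqrt{(\ln J)/t}\,\big)$ |
| $\ln J\le t\le J^{1/13}$ | $1+\Theta\big((\ln J)/t\big)$ |

Each upper bound holds at every equilibrium of a suitable mechanism. Each lower bound holds for every procedure, even one designed for the given prior and followed obediently. Thus no sealed bid mechanism with messages of polynomial length has a constant guarantee, and among these mechanisms a separate market at each link is asymptotically optimal, including the leading constant. A second round improves the loss factor almost quadratically. The fraction 3/4 returns after $\Theta(\log J)$ rounds.

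The results have two limits. First, the lower bounds use rich preferences: as in [2], a user values the maximum flow over a family of paths, and here that family is private and very large. They do not apply to users whose utilities have short descriptions. Second, our mechanisms for $t\ge2$ use the prior, broadcast all messages, make transfers between users, and are individually rational only ex ante. We make no claim about their computational cost.

The study of rounds in markets was initiated by Dobzinski, Nisan, and Oren [9], whose communication model we use. For indivisible goods it was continued in [10] and by Assadi [11], who showed that a constant approximation with $m$ items and subadditive bidders needs $\Omega(\log m/\log\log m)$ rounds. Those lower bounds depend on correlated valuations, since for independent subadditive bidders one round of first price auctions already achieves half of the optimum [12]. Another family of lower bounds rests on the difficulty of certifying a good allocation [13, 14]. In our setting the preferences are convex, so prices certify optimality, and the types are independent. Interaction is necessary nonetheless.

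Section 2 gives the model and the main theorem. It also adapts a transfer rule of Csóka, Liu, Rodivilov, and Teytelboym [15], which converts a protocol for obedient users into a mechanism. Section 3 presents the one round market. Its prices rise steeply with load, as in online routing [16], and its analysis uses a deviation argument of the kind developed in [4, 12].

Section 4 treats several rounds. For small $t$, users first send summaries obtained from a weak regularity argument in the manner of Frieze and Kannan [17]; see [18] for another use of regularity in communication. Each user then averages her responses to random parts of what she has heard. For large $t$, users repeatedly announce conditional expectations, as in agreement protocols [19].

Section 5 derives all three lower bounds from one construction. It embeds pointer chasing [20] in a flow problem in which the users always have disjoint paths. Section 6 concludes.

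## 2 Background

There are $R$ users and $J$ links, each with capacity normalized to 1. User $r$ privately observes a type $\theta_r$ from a finite set. The types are independent, and their distributions are commonly known. The type determines a utility function $V_r:[0,1]^J\to\mathbb R_+$ which is concave, nondecreasing, and continuous, with $V_r(\mathbf 0)=0$. We suppress its dependence on $\theta_r$. These data form an *instance*. The benchmark is the following problem.

*SYSTEM*$(\theta)$:

$$\text{maximize}\ \sum_r V_r(x_r)\qquad\text{subject to}\ \ \sum_r x_{jr}\le1\ \text{ for all } j,\qquad x\ge0 .$$

Let $W(\theta)$ be its optimal value, fix an optimal solution $X=X(\theta)$, and assume that $\mathrm{OPT}=\mathbb E W$ is positive.

An important example is the *flow utility* of [2]. The type specifies a family of *paths*, each a nonempty set of links, and a concave, nondecreasing, continuous function $U_r$ with $U_r(0)=0$. Then $V_r(x_r)=U_r(d_r(x_r))$, where

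$$d_r(x_r)=\max\Big\{\sum_p y_p:\ y\ge0,\ \sum_{p\ni j}y_p\le x_{jr}\text{ for all }j\Big\}.$$

We use two consequences of concavity throughout. First, $V_r(cx)\ge cV_r(x)$ for $c\in[0,1]$. Second, for any random variable $I$, Jensen's inequality gives

$$\mathbb E\,V_r\big(\mathbb E[X_r\mid\theta_r,I]\big)\ \ge\ \mathbb E\,V_r(X_r).\tag{1}$$

### 2.1 Protocols and Mechanisms

In each round of a *protocol*, the users simultaneously broadcast messages of $b$ bits. A message may depend on the sender's type, on earlier rounds, and on random coins. After $t$ rounds, the manager chooses a feasible allocation from the transcript. The *loss factor* is $\mathrm{OPT}$ divided by the expected aggregate utility.

All coins can be fixed without decreasing expected aggregate utility. Also, if the coins are private or fixed, the likelihood of a partial transcript is a product of one factor for each user. Hence *the types remain independent conditional on any partial transcript*.

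A *mechanism* specifies the allowed messages, the allocation, and payments, and lets each user maximize her expected utility minus payment. All our mechanisms are finite games, so they have Bayes–Nash equilibria, possibly mixed. Any strategy profile of a mechanism is a protocol, so lower bounds for protocols apply to every equilibrium of every mechanism. Feedback from the manager adds nothing to this model, because with fixed coins it is a function of the transcript.

**Theorem 1** *There are absolute constants $c,C>0$ such that the following statements hold for all sufficiently large $J$.*

*(a) Every instance with $J$ links has a one round mechanism, with messages of $O(J\log(JR))$ bits, whose equilibria all have loss factor at most $(1+o(1))\ln J/\ln\ln J$. Conversely, for any $n=J^{o(1)}$, there is an instance on which every one round protocol with messages of $2^n$ bits has loss factor at least $(1-o(1))\ln J/\ln\ln J$.*

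*(b) Let $2\le t\le J^{1/13}$ and $u=(\ln J)/t$. Every instance with $J$ links has a $t$ round mechanism, with messages of length polynomial in $J$ and $R$, whose equilibria all have loss factor at most*

$$1+C\min\{u,\sqrt u\}.$$

*Conversely, there is an instance on which every $t$ round protocol with messages of $2^{\lfloor J^{1/12}\rfloor}$ bits has loss factor at least $1+c\min\{u,\sqrt u\}$.*

*(c) If $t\le(\ln J)/3$, there is an instance with two users on which no $t$ round protocol with messages of $2^{\lfloor J^{1/12}\rfloor}$ bits achieves more than $\frac23\mathrm{OPT}$.*

*The instances in the lower bounds have at most $\ln J$ users, all with flow utilities and $U_r(d)=d$.*

### 2.2 From Protocols to Mechanisms

When the prior is available and transfers are unrestricted, incentives cause no further loss. The next result is the guaranteed utility construction of [15], applied to the messages of a protocol. We include the short argument because our protocols do not reveal the types.

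**Theorem 2 (after Csóka, Liu, Rodivilov, and Teytelboym [15])** *For every instance and protocol, there is a mechanism with the same number of rounds and the same message length, in which every equilibrium has at least the expected aggregate utility of the protocol. Payments sum to zero, and each user's ex ante equilibrium payoff is nonnegative.*

*Proof.* Make the protocol deterministic, and order its messages by round and then by user. Allow a user to send only messages that would be sent by some type consistent with her earlier messages. Every reachable prefix $h$ is then produced, under the protocol, by a nonempty product set $\prod_r\Theta_r(h)$ of type profiles. Let $v_r(h)$ be the expected utility of user $r$ under the protocol, conditional on this set. When a message of user $s$ extends $h$ to $h'$, she pays each $r\ne s$ the amount $v_r(h)-v_r(h')$, which may be negative. The allocation is that of the protocol.

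Suppose $r$ follows the protocol, and fix the types and pure strategies of the others. Given that $h$ is reached, $\theta_r$ has its prior distribution conditioned on $\Theta_r(h)$. Each of her own messages therefore changes every $v_s$, including $v_r$, by zero in expectation. The changes in $v_r$ caused by other users are refunded. At a complete transcript, $v_r$ equals her conditional expected utility. Her expected payoff is thus $v_r(\emptyset)\ge0$.

In equilibrium she receives at least this much. Summing over $r$ cancels the payments and proves the claim. $\square$

## 3 A Single Round of Bidding

We describe a market that each link runs on its own. Its parameters are an integer $K\ge2$, a monetary unit $\Delta>0$, and a largest bid $\bar\beta$. Define

$$p_0=1,\qquad p_{i+1}=1+\tfrac14\,i\,p_i,\qquad P(d)=p_{\lfloor d\rfloor}\quad(d\ge0).$$

By induction, $P$ is nondecreasing and $p_K\ge(K-1)!/4^{K-1}$. Moreover,

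$$P(d+1)\le1+\tfrac14\,d\,P(d).\tag{2}$$

User $r$ sends the link a *request* $\phi_r\in\{0,1/R,\dots,1\}$ and a *bid* $\beta_r\in\{0,\Delta,2\Delta,\dots\}\cap[0,\bar\beta]$. Let

$$D(z)=\sum_{s:\,\beta_s\ge z}\phi_s .$$

She receives $\phi_r/K$ if $D(\beta_r)\le K$, and nothing otherwise. In either case she pays

$$\phi_r\int_0^{\beta_r}P(D(z))\,dz .$$

The allocation is feasible, because the granted requests sum to at most the value of $D$ at the lowest granted bid. The revenue of the link is $\int_0^\infty D(z)P(D(z))\,dz$.

Say that an instance has *length at most $L$* if each utility either depends on at most $L$ links, or is a flow utility whose paths have at most $L$ links. Every instance has length at most $J$.

**Theorem 3** *Let $K\ge2$ be the least integer with $p_K\ge1+(K+1)L$, so that $K\le(1+o(1))\ln L/\ln\ln L$. If an instance has length at most $L$ and $\bar\beta\ge\mathrm{OPT}+\Delta$, then every Bayes–Nash equilibrium has expected aggregate utility at least*

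$$\frac{\mathrm{OPT}}{K+1}-2J\Delta .$$

*Proof.* The idea is that a user can make refusal very unlikely while paying only in proportion to the link's average revenue. Fix an equilibrium, and let $\rho_j$ be the expected revenue of link $j$. Requesting nothing gives payoff zero, so $\sum_j\rho_j\le\mathrm{OPT}$.

Consider the following deviation of user $r$. She computes $y_r=\mathbb E[X_r\mid\theta_r]$. At link $j$ she requests $\phi_{jr}=\lceil Ry_{jr}\rceil/R$, and bids the least multiple $\beta_j$ of $\Delta$ that exceeds $\rho_j/4$. Write $D_{-r}$ for the other users' contribution to $D$ at this link. It is independent of $\theta_r$, and is at most the equilibrium function $D$.

*Step 1: The deviations cost at most $\sum_j\rho_j+2J\Delta$ in total.* By (2), her expected payment at link $j$, given her type, is at most

$$\phi_{jr}\,\mathbb E\int_0^{\beta_j}P(D_{-r}(z)+1)\,dz\le\phi_{jr}(\beta_j+\rho_j/4)\le\phi_{jr}(\rho_j/2+\Delta).$$

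The claim follows because $\sum_r\mathbb E\phi_{jr}\le\sum_r\mathbb EX_{jr}+1\le2$.

*Step 2: Each request is refused with probability at most $1/((K+1)L)$.* A refusal implies $D_{-r}(\beta_j)>K-1$. In that event the equilibrium revenue of the link is at least $\beta_j(K-1)p_{K-1}=4\beta_j(p_K-1)$. By Markov's inequality, the event has probability at most $1/(p_K-1)$.

*Step 3: The deviation yields expected utility at least $V_r(y_r)/(K+1)$.* If $V_r$ depends on at most $L$ links, then with probability at least $K/(K+1)$ all the relevant requests are granted, and her utility is at least $V_r(y_r)/K$.

For a flow utility, take a maximum flow for the capacities $y_r/K$. Each of its paths survives with probability at least $K/(K+1)$, so the expected surviving fraction of the flow is at least $K/(K+1)$. The inequality $U_r(cd)\ge cU_r(d)$ gives the same bound.

*Step 4: Summing over users.* By (1) and the equilibrium condition, the expected payoffs sum to at least $\mathrm{OPT}/(K+1)-\sum_j\rho_j-2J\Delta$. Adding the revenue proves the theorem. $\square$

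Take $L=J$, $\Delta=\mathrm{OPT}/J^2$, and $\bar\beta=\mathrm{OPT}+\Delta$. Each user then sends $O(\log(JR))$ bits to each link, and we obtain the upper bound in Theorem 1(a). The prior is used only to choose the range and precision of the bids.

## 4 Several Rounds of Bidding

By Theorem 2, it suffices to construct protocols. Ours produce a *request* $Z_r\in[0,1]^J$ for each user, determined by the transcript. The requests may exceed capacity, and we write $\Lambda=\max_j\sum_rZ_{jr}$ for the largest load. The next lemma turns them into a feasible allocation. Some care is needed, since rare types may account for most of $\mathrm{OPT}$.

**Lemma 4** *Let $0<\epsilon\le1/4$ and $\Lambda_0\ge1$. Suppose every instance with $J$ links and $R$ users has a $t$ round protocol, with messages of $b$ bits, whose requests satisfy*

$$\mathbb E\sum_rV_r(Z_r)\ge\mathrm{OPT},\qquad\mathbb E\,(\Lambda-\Lambda_0)_+^2\le\epsilon^3/2.\tag{3}$$

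*Then every such instance has a $t$ round protocol, with messages of $b+1$ bits, whose loss factor is at most $\Lambda_0/(1-\epsilon)^2$.*

*Proof.* Call user $r$ *large* if $V_r(\mathbf 1)>\mathrm{OPT}/\epsilon$. By Markov's inequality for $W$, the probability that some user is large is at most $\epsilon$. Let $H=\sum_r\mathbb E[V_r(\mathbf 1);\ r\text{ large}]$.

Use primes for the instance obtained by conditioning each user on not being large. Then $\mathrm{OPT}'\le\mathrm{OPT}/(1-\epsilon)$. Replacing the large users by fresh draws from their conditioned distributions shows that $\mathrm{OPT}\le\mathrm{OPT}'+H$.

Let $W_{-r}$ be the optimal value without user $r$. In the conditioned instance, $0\le W-W_{-r}\le V_r(X_r)\le\mathrm{OPT}/\epsilon$. The Efron–Stein inequality [21] bounds the variance of $W$ by $\sum_r\mathbb E'(W-W_{-r})^2$, and this is at most $\mathrm{OPT}\cdot\mathrm{OPT}'/\epsilon$. Hence

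$$\mathbb E'W^2\le\frac{\mathrm{OPT}^2}{\epsilon(1-\epsilon)^2}\le\frac{2\,\mathrm{OPT}^2}{\epsilon}.$$

Run the assumed protocol for the conditioned instance, and let each user report in the first round whether she is large. If some user is, give everything to the first such user. This case contributes at least $(1-\epsilon)H$.

Otherwise allocate $Z_r/\max\{\Lambda,\Lambda_0\}$, and let $A\le W$ be the resulting aggregate utility. By concavity,

$$\sum_rV_r(Z_r)\le\max\{\Lambda,\Lambda_0\}\,A\le\Lambda_0A+(\Lambda-\Lambda_0)_+W .$$

By (3) and the Cauchy–Schwarz inequality, $\Lambda_0\mathbb E'A\ge\mathrm{OPT}'-\epsilon\,\mathrm{OPT}$. The two cases together contribute at least $(1-\epsilon)(H+\mathbb E'A)\ge(1-\epsilon)^2\mathrm{OPT}/\Lambda_0$. $\square$

### 4.1 Few Rounds

**Theorem 5** *For $J\ge3$ and $2\le t\le J$, every instance has a $t$ round protocol, with messages of length polynomial in $J$ and $R$, whose loss factor is $O\big(1+\sqrt{(\ln J)/t}\,\big)$.*

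*Proof.* The protocol consists of phases of two rounds. In the first round of a phase, each user sends a summary of her type. In the second, she requests the average of her responses to $q$ partly resampled versions of the other summaries. Resampling may raise the conditional mean load of a link from 1 to $q$. In return, each request behaves like a sum of independent pieces of size $1/q$, so the largest load in a phase is of order $q+(\ln J)/q$.

We need an inequality for random partitions.

**Lemma 6** *Assign the elements of a finite set independently and uniformly to classes $A_1,\dots,A_q$. For nonnegative set functions $f_1,\dots,f_q$,*

$$\mathbb E\prod_if_i(A_i)\le\prod_i\big(\mathbb Ef_i(A_i)^2\big)^{1/2}.$$

*Proof of Lemma.* Carlen, Lieb, and Loss [22] proved that the permanent of a $q\times q$ matrix is at most $q!/q^{q/2}$ times the product of the Euclidean norms of its columns. Thus $\mathbb E\prod_ig_i(\sigma(i))\le\prod_i(\mathbb Eg_i(\sigma(i))^2)^{1/2}$ for a uniform permutation $\sigma$. Placing a single element in class $\sigma^{-1}(1)$ gives the lemma for one element.

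For a larger set, condition on the class of one element and apply induction to the rest. The $i$th resulting factor depends only on whether that element is in class $i$, so the case of one element finishes the proof. $\square$

Steps 1 to 4 describe one phase. In them, probabilities are conditional on the earlier phases, so the types are independent. Fix an integer $q\ge1$ and a number $\gamma\in(0,1)$, and put $\eta=\gamma/(2RJq2^q)$.

*Step 1: There are summaries $m_r=m_r(\theta_r)$, of total length at most $J/\eta^2$, such that*

$$\mathbb E\,\big|\mathrm{Cov}\big(X_{jr},\psi(\theta_r)\mid m\big)\big|\le\eta\tag{4}$$

*for all $j$, all $r$, and all functions $\psi$ with values in $[0,1]$.* Here $m=(m_1,\dots,m_R)$.

Start with empty summaries. The left side of (4) is convex in $\psi$, so if (4) fails, it fails for some $\psi$ with values in $\{0,1\}$. Append the bit $\psi(\theta_r)$ to $m_r$. Let $Q=\mathbb E[X_{jr}\mid m,\psi]-\mathbb E[X_{jr}\mid m]$. The covariance equals $\mathbb E[Q\psi\mid m]$, so $\mathbb EQ^2>\eta^2$.

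It follows that $\sum_{j,r}\mathbb E\big(\mathbb E[X_{jr}\mid m]^2\big)$ increases by more than $\eta^2$, since refining $m$ decreases none of its terms. Feasibility of $X$ bounds this sum by $J$, so at most $J/\eta^2$ bits are appended. The functions $m_r$ are chosen in advance, and all summaries can be sent in one round.

*Step 2: The second round preserves expected utility.* Define

$$g_r(\theta_r,y)=\mathbb E[X_r\mid\theta_r,\,m_{-r}=y],\qquad\bar g_r(m_r,y)=\mathbb E[X_r\mid m_r,\,m_{-r}=y].$$

User $r$ privately partitions the other users into random classes $A_1,\dots,A_q$, as in Lemma 6. For each $i$ she forms a vector $y^i$. For $s\in A_i$ its entry is the actual summary $m_s$. For every other $s\ne r$ its entry is a fresh draw from the distribution of $m_s$. She announces the vector

$$\frac1q\sum_{i=1}^qg_r(\theta_r,y^i),$$

with its coordinates rounded up to multiples of $1/R$. Call this announcement $Y_r$.

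Each actual summary is used exactly once. Hence $y^1,\dots,y^q$ are independent copies of $m_{-r}$, jointly independent of $\theta_r$. By concavity and (1),

$$\mathbb EV_r(Y_r)\ge\mathbb EV_r(X_r).\tag{5}$$

*Step 3: A user's $q$ responses can be decoupled.* Fix $j$ and $r$. Abbreviate $g^i=g_{jr}(\theta_r,y^i)$ and $\bar g^i=\bar g_{jr}(m_r,y^i)$, and set

$$e_{jr}(m)=\mathbb E\Big[\prod_i(1+g^i)-\prod_i(1+\bar g^i)\ \Big|\ m\Big].$$

The difference of the products equals

$$\sum_i(g^i-\bar g^i)\prod_{l<i}(1+g^l)\prod_{l>i}(1+\bar g^l).$$

In the $i$th term, fix $y^l$ for all $l\ne i$. The two products then have the form $2^{q-1}\psi(\theta_r)$, with $0\le\psi\le1$. Conditional on $m,y^1,\dots,y^q$, the distribution of $\theta_r$ depends only on $m_r$. The conditional expectation of the term is therefore

$$2^{q-1}\,\mathrm{Cov}\big(X_{jr},\psi(\theta_r)\mid m_r,\,m_{-r}=y^i\big).$$

The pair $(m_r,y^i)$ is distributed as $m$ and is independent of the other $y^l$. By (4), we obtain $\mathbb E|e_{jr}|\le q2^q\eta$. So the event

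$$G=\Big\{\sum_{j,r}|e_{jr}(m)|\le\tfrac12\Big\}$$

has probability at least $1-\gamma$.

*Step 4: On $G$, every link $j$ satisfies*

$$\mathbb E\big[2^{\,q\sum_rY_{jr}}\mid m\big]\le e^{3q^2}.\tag{6}$$

Fix $m$ and $j$. Let $a_r(A)=\mathbb E[X_{jr}\mid m_s,\ s\in A\cup\{r\}]$, and let $\bar a_r$ be its average when $A$ contains each other user independently with probability $1/q$. If $B$ contains each of the $R$ users independently with probability $1/q$, feasibility of $X$ gives

$$\sum_r\bar a_r=q\,\mathbb E_B\sum_{r\in B}\mathbb E[X_{jr}\mid m_s,\ s\in B]\le q .$$

Given $m$ and the partition, the $\bar g^i$ are independent, with means $a_r(A_i)$. Lemma 6 and the inequality $(1+a)^2\le1+3a$ on $[0,1]$ yield

$$\mathbb E\Big[\prod_i(1+\bar g^i)\ \Big|\ m\Big]\le(1+3\bar a_r)^{q/2}\le e^{3q\bar a_r/2}.$$

We also have $2^g\le1+g$ on $[0,1]$. Different users' responses are independent given $m$, and rounding adds at most 1 to the load. The left side of (6) is thus at most

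$$2^q\prod_r\big(e^{3q\bar a_r/2}+|e_{jr}|\big)\le2^q\,e^{3q^2/2+1/2}\le e^{3q^2}.$$

*Step 5: Combining the phases.* Put $u=(\ln J)/t$. Run $T=\lfloor t/2\rfloor$ phases, with $q=\lceil\sqrt u\,\rceil$ and $\gamma=1/(256TR^2)$. Since $2^q\le2J$, the messages have polynomial length. Let $Z_r$ be the average of the $T$ announcements of user $r$. By (5) and concavity, the first condition in (3) holds.

Let $G^*$ be the event that $G$ occurs in every phase. Applying (6) phase by phase gives $\mathbb E[2^{\,qT\sum_rZ_{jr}};G^*]\le e^{3q^2T}$. A union bound over links shows that, for $z\ge0$,

$$\Pr(\Lambda>\Lambda_1+z,\ G^*)\le2^{-z},\qquad\text{where }\ \Lambda_1=\frac{3q^2T+\ln J}{qT\ln2}=O(1+\sqrt u).$$

Take $\Lambda_0=\Lambda_1+11$. Since $\Lambda\le R$ always,

$$\mathbb E(\Lambda-\Lambda_0)_+^2\le2^{-10}/(\ln2)^2+R^2T\gamma\le1/128 .$$

Lemma 4 with $\epsilon=1/4$ completes the proof. $\square$

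### 4.2 Many Rounds

When $t$ exceeds a constant multiple of $\ln J$, a simpler protocol brings the loss factor close to 1. Its rate is $1/t$ because overloads arise only when the public estimate of the optimal allocation is revised, and the total variance of these revisions is bounded.

**Theorem 7** *For $J\ge3$ and $4\ln J\le t\le J$, every instance has a $t$ round protocol, with messages of $O(J\log(JR))$ bits, whose loss factor is $1+O((\ln J)/t)$.*

*Proof.* Let $\epsilon=(\ln J)/t\in[1/J,1/4]$, and let $h_\tau$ be the transcript after $\tau$ rounds. In round $\tau$, user $r$ announces $\mathbb E[X_r\mid\theta_r,h_{\tau-1}]$, rounded up to multiples of $1/\lceil R/\epsilon\rceil$. Call this announcement $Y_r^\tau$, and let $Z_r$ be its average over the rounds. The first condition in (3) follows from (1) and concavity. For the second, fix a link $j$.

*Step 1: The overload is bounded by a martingale.* Define

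$$\mu_r^\tau=\mathbb E[X_{jr}\mid h_\tau],\qquad z_r^\tau=\mathbb E[X_{jr}\mid h_{\tau-1},Y_r^\tau],\qquad M=\sum_{\tau=1}^t\sum_r(z_r^\tau-\mu_r^{\tau-1}).$$

The number $z_r^\tau$ is an average of values that all round up to $Y_{jr}^\tau$, so $Y_{jr}^\tau\le z_r^\tau+\epsilon/R$. Also $\sum_r\mu_r^{\tau-1}\le1$. Hence $\sum_rZ_{jr}\le1+\epsilon+M/t$.

Given $h_{\tau-1}$, the differences $z_r^\tau-\mu_r^{\tau-1}$ are independent, have mean zero, and lie in $[-1,1]$. Let $v_\tau$ be the sum of their conditional variances, and let $\Gamma=\sum_\tau v_\tau$. Since $e^x\le1+x+x^2$ on $[-1,1]$,

$$\mathbb E\exp\big(\tfrac23M-\tfrac49\Gamma\big)\le1.\tag{7}$$

*Step 2: We have $\mathbb Ee^{\Gamma/2}\le2$.* Let $\Phi_\tau=\sum_r(\mu_r^\tau)^2\in[0,1]$. Because $z_r^\tau$ is a conditional expectation of $\mu_r^\tau$, we have $v_\tau\le\mathbb E[\Phi_\tau\mid h_{\tau-1}]-\Phi_{\tau-1}$. Consequently,

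$$\mathbb E\Big[\sum_{\sigma\ge\tau}v_\sigma\ \Big|\ h_{\tau-1}\Big]\le1 .$$

We now use the standard energy argument for increasing processes. For each $i\ge1$,

$$\Gamma^i\le i!\sum_{\tau_1\le\dots\le\tau_i}v_{\tau_1}\cdots v_{\tau_i}.$$

Each $v_\tau$ is determined by $h_{\tau-1}$. Summing out the indices from last to first therefore gives $\mathbb E\Gamma^i\le i!$, and the claim follows from the exponential series.

*Step 3: The tail of the load.* By (7), Step 2, and the Cauchy–Schwarz inequality, $\mathbb Ee^{M/3}\le2$. Thus $\Pr(\Lambda>1+\epsilon+y/t)\le2Je^{-y/3}$. Put

$$y_0=3\ln(72J/\epsilon^3)=O(\ln J),\qquad\Lambda_0=1+\epsilon+y_0/t .$$

Integrating the tail gives $\mathbb E(\Lambda-\Lambda_0)_+^2\le36Je^{-y_0/3}=\epsilon^3/2$. Lemma 4 now gives loss factor $1+O(\epsilon)$. $\square$

Theorem 5 covers $t<4\ln J$, and Theorem 7 covers the remaining values. Together with Theorem 2, they prove the upper bound in Theorem 1(b).

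## 5 Lower Bounds for All Mechanisms

In the instances below, each user has a very large family of cuts, and her paths are the sets of links that contain enough of every cut. The optimal allocation gives all users disjoint paths. However, every user has one cut inside a common small set of links, and $t+1$ rounds are needed to learn how these cuts lie within that set.

Since the types are independent, a user's cuts cannot be tailored to the actual types of the others. She must have a cut for every conversation they might hold with her, and the optimal allocation must respect all of these at once. We first isolate a condition that guarantees this.

### 5.1 A General Construction

A *pattern* for $k\ge2$ users and $t$ rounds consists of a finite set $\mathcal E$ of *slots* and a *winner rule*. Each slot $e$ has an *owner* among the users, a *level* in $\{1,\dots,t+1\}$, and a *density* $\delta_e\in(0,1)$. Each slot at a level $\ell>1$ also has a *parent*, which is a slot at level $\ell-1$ with a different owner. The winner rule, which may be randomized, selects at most one user given a bit vector $\xi\in\{0,1\}^{\mathcal E}$.

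Let $\mathcal E_0$ be the set of slots at levels at most $t$. Let $\mathcal E_r$ consist of $\mathcal E_0$ and the slots of user $r$ at level $t+1$. Put $\pi_r=\prod_{e\in\mathcal E_r}\delta_e$ for $r=0,\dots,k$.

A set $F\subseteq\mathcal E_r$ is *$r$-closed* if it contains every slot of user $r$ that is at level 1 or has its parent in $F$. The pattern has *quality* $\alpha$ if the following holds for every user $r$ and every $r$-closed set $F$. When $\xi_e=1$ for $e\in F$, and the remaining bits are independent with means $\delta_e$, user $r$ wins with probability at least $\alpha$.

**Theorem 8** *Let $n$ be a sufficiently large integer. Suppose a pattern has quality $\alpha\ge1/2$, that each of $k$, $t$, $|\mathcal E|$, and $\ln J$ is at most $n$, and that $J\pi_r\ge n^6$ for all $r$. Then there is an instance with $J$ links, $k$ users, and flow utilities with $U_r(d)=d$, on which every $t$ round protocol with messages of $2^n$ bits has loss factor at least $\alpha k/(1+5/n)$.*

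*Proof.* Let $N=2^{n^2}$, and call the elements of $\mathbb Z_N$ *words*. A *labeling* of a set of slots assigns a word to each of them.

*Step 1: Choosing public sets of links.* For each slot $e$ and word $w$, form a set $S(e,w)$ by including each link independently with probability $\delta_e$. Also draw independent coins for the winner rule at each link.

For a labeling $a'$ of some slots, let $B(a')=\bigcap_eS(e,a'_e)$. For a labeling $a$ of $\mathcal E$, let $P_r(a)$ be the set of links $j$ at which $r$ wins when $\xi_e=\mathbf 1[j\in S(e,a_e)]$. Put $\kappa_r=(1-1/n)\alpha J\pi_r$. We claim that the following three properties hold together with positive probability.

(i) If $a$ labels $\mathcal E$, $a'$ labels $\mathcal E_r$, and the set of slots on which they agree is $r$-closed, then $|P_r(a)\cap B(a')|\ge\kappa_r$.

(ii) If $a'$ labels $\mathcal E_0$, then $|B(a')|\le(1+1/n)J\pi_0$.

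(iii) For each $e$ and $j$, at most $(1+n^{-2})\delta_eN$ words $w$ satisfy $j\in S(e,w)$.

For (i), condition on $j\in B(a')$, an event of probability $\pi_r$. The bits on the agreement set equal 1. The other bits refer to sets not involved in the conditioning, so they keep their distribution. Hence $|P_r(a)\cap B(a')|$ is binomial with mean at least $\alpha J\pi_r\ge n^6/2$.

By the Chernoff bounds, each inequality in (i) or (ii) fails with probability at most $e^{-n^4/4}$, and there are at most $(n+1)2^{2n^3}$ of them. Since $\delta_e\ge1/J\ge e^{-n}$, each of the at most $ne^n$ inequalities in (iii) fails with probability at most $\exp(-Ne^{-n}/(3n^4))$. A union bound proves the claim. Fix sets and coins with all three properties.

*Step 2: The instance has $\mathrm{OPT}\ge k$.* The type of user $r$ consists of a word for each of her slots at level 1, and a function $f_e:\mathbb Z_N\to\mathbb Z_N$ for each of her other slots. All of these are uniform and independent.

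A labeling $a'$ of $\mathcal E_r$ is *consistent* with her type if it uses her words at level 1, and satisfies $a'_e=f_e(a'_{\mathrm{parent}(e)})$ at her other slots. Her paths are the sets $p$ of links such that

$$|p\cap B(a')|\ge\kappa_r\quad\text{for every consistent }a'.$$

Exactly one labeling $a$ of $\mathcal E$ is consistent with all the types, and we call it the *true labeling*. If $a'$ is consistent with $\theta_r$, it agrees with $a$ on an $r$-closed set. By (i), the set $P_r(a)$ is therefore a path of user $r$. These $k$ paths are disjoint, which proves the claim.

Each unit of flow of user $r$ occupies at least $\kappa_r$ units of capacity in the set $B_r=B(a|_{\mathcal E_r})$. Thus

$$d_r(x_r)\le\frac1{\kappa_r}\sum_{j\in B_r}x_{jr}.\tag{8}$$

*Step 3: After $t$ rounds, the last level is nearly uniform.* This step is a pointer chasing argument of the kind used in [20]. Fix a deterministic protocol, and let $a^\ell$ denote the true words at level $\ell$. We may assume that in round $\ell$ each user also announces her part of $a^\ell$, which she can compute from her type and $a^{\ell-1}$. The whole transcript then has at most $\nu=n^2(2^n+n^3)$ bits.

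Let $h_\ell$ be the transcript after $\ell$ rounds. Let $\epsilon_\ell$ be the expected total variation distance between the law of $a^{\ell+1}$ given $h_\ell$ and the uniform law. Then $\epsilon_0=0$, and we claim that

$$\epsilon_\ell\le k\big(\epsilon_{\ell-1}+\sqrt{\nu/N}\big).\tag{9}$$

Fix $r$, and let $h'$ consist of $h_{\ell-1}$ and her message in round $\ell$. For a labeling $v$ of the other users' slots at level $\ell$, let $Q(v)$ be the vector of values $f_e(v_{\mathrm{parent}(e)})$ over her slots at level $\ell+1$. Let $\mathrm{dist}(h',v)$ be the total variation distance of the law of $Q(v)$ given $h'$ from uniform.

The $N$ vectors $Q(v+i\mathbf 1)$, $i\in\mathbb Z_N$, use distinct entries of her functions, so they are independent and uniform. Their mutual informations with $h'$ therefore sum to at most $\nu$. By the inequalities of Pinsker and Jensen,

$$\mathbb E\,\mathrm{dist}(h',v)\le\sqrt{\nu/N}$$

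when $v$ is uniform and independent of $h'$.

Given $h_{\ell-1}$, the true value of $v$ depends only on the other users' types. It is therefore independent of her message, and its expected distance from uniform is at most $\epsilon_{\ell-1}$. Moreover, $\theta_r$ has the same law given $h_\ell$ as given $h'$. So the expected distance from uniform of her part of $a^{\ell+1}$, given $h_\ell$, is at most $\epsilon_{\ell-1}+\sqrt{\nu/N}$. The users' parts are independent given $h_\ell$, and (9) follows.

Iterating (9) gives $J\epsilon_t\le2e^nn^n\sqrt{\nu/N}\le1/n$ for large $n$.

*Step 4: The expected total flow is at most $(1+5/n)/\alpha$.* The transcript $h_t$ determines both the allocation $x$ and the set $B_0=B(a|_{\mathcal E_0})$. Paths are nonempty, so by (8) the total flow is at most

$$\min\Big\{J,\ \sum_r\frac1{\kappa_r}\sum_{j\in B_r}x_{jr}\Big\}.$$

This is a function of $h_t$ and $a^{t+1}$. By Step 3, replacing $a^{t+1}$ by an independent uniform labeling changes its expectation by at most $1/n$.

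After this replacement, (iii) shows that each link of $B_0$ belongs to $B_r$ with conditional probability at most $(1+n^{-2})^n\pi_r/\pi_0$. Using $\sum_rx_{jr}\le1$ and (ii), the expected total flow is at most

$$\frac{(1+n^{-2})^n(1+1/n)}{(1-1/n)\,\alpha}+\frac1n\le\frac{1+5/n}{\alpha}.$$

Together with Step 2, this proves the theorem. $\square$

### 5.2 Three Patterns

We now give one pattern for each range of $t$.

**Lemma 9** *For $t=1$ and $0<\lambda\le1/4$, there is a pattern for $k$ users with $k^2$ slots, quality $1-2\lambda$, and $\pi_r\ge(\lambda^2/k)^k$.*

*Proof.* User $r$ owns a slot $(r)$ at level 1, with density $\lambda/k$. For each $s\ne r$, she also owns a slot $(r,s)$ at level 2, with density $\lambda$ and parent $(s)$. The bound on $\pi_r$ is immediate.

Call $r$ *active* if $\xi_{(r)}=1$. Call an active user $r$ *dominant* if $\xi_{(r,s)}=1$ for every other active user $s$. If exactly one user is dominant, she wins.

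Let $F$ be $r$-closed, and let $A=\{s:(s)\in F\}$, which contains $r$. With probability at least $1-\lambda$, nobody outside $A$ is active. In that event $r$ is dominant, and each of the $i=|A|-1$ other active users is dominant with probability $\lambda^i$. Since $i\lambda^i\le\lambda$, the lemma follows. $\square$

**Lemma 10** *If $k\ge2$ is a power of two, then for every $t$ there is a pattern for $k$ users with at most $k^2(t+1)$ slots, quality $1/2$, and $\pi_r\ge2^{-3k^2(t+1)}$.*

*Proof.* Place the users at the leaves of a complete binary tree whose root has depth 0. For each $s\ne r$ and each level $\ell$, user $r$ owns a slot $(r,s,\ell)$. If $\ell>1$, its parent is $(s,r,\ell-1)$. Its density is $2^{-i-2}$, where $i$ is the depth of the lowest common ancestor of $r$ and $s$.

There are $k^2/2^{i+1}$ ordered pairs with this ancestor at depth $i$. Since $\sum_{i\ge0}(i+2)/2^{i+1}=3$, the densities at each level have product at least $2^{-3k^2}$.

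The winner is decided by a knockout tournament on the tree. In a match against $s$, the score of $r$ is the length of the initial run of ones in $\xi_{(r,s,1)},\dots,\xi_{(r,s,t+1)}$. The higher score wins, and ties go to the lower index.

Let $F$ be $r$-closed, and fix $s\ne r$. Let $\ell$ be the first level with $(s,r,\ell)\notin F$. Such a level exists, because $(s,r,t+1)\notin\mathcal E_r$. By closure, the score of $r$ is at least $\ell$. So $r$ beats $s$ unless $\xi_{(s,r,\ell)}=1$.

The opponent waiting for $r$ at depth $i$ is determined by matches that do not involve $r$, and is thus independent of these bits. The probability that $r$ loses some match is at most $\sum_i2^{-i-2}\le1/2$. $\square$

**Lemma 11** *For every $t$ and every $\delta\in(0,1)$, there is a pattern for two users with $t+1$ slots, quality $1/(1+\delta)$, and $\pi_r\ge\delta^{t+1}$.*

*Proof.* Take one slot of density $\delta$ at each level, with alternating owners, and put $\alpha=1/(1+\delta)$. The owner of the first zero bit loses, and the other user wins. If there is no zero, the owner of the last slot wins with probability $\alpha$, and the other user wins otherwise.

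Let $F$ be $r$-closed. We show by backward induction that $r$ wins with probability at least $\alpha$, conditional on reaching a slot of her opponent with no earlier zero. If $r$ owns the last slot, the induction starts at the end of the sequence, where this probability is $\alpha$. If the opponent owns it, then it is not in $F$, and from there $r$ wins with probability $(1-\delta)+\delta(1-\alpha)=\alpha$.

Consider an earlier slot of the opponent. If it belongs to $F$, so does the next slot, and both bits equal 1. If it does not, then $r$ wins with probability at least $(1-\delta)+\delta^2\alpha=\alpha$. This completes the induction. Finally, if $r$ owns the first slot, that slot belongs to $F$. $\square$

*Proof of the lower bounds in Theorem 1.* For (a), increase $n$ if necessary so that it is an integer with $n\ge(\ln J)^2$. Let $k$ be the largest integer with $(k\ln^2k)^k\le J/n^6$. Since $n=J^{o(1)}$, we have $k=(1+o(1))\ln J/\ln\ln J$. Lemma 9 with $\lambda=1/\ln k$ and Theorem 8 give loss factor at least $(1-o(1))k$.

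For (b) and (c), take $n=\lfloor J^{1/12}\rfloor$. The condition $J\pi_r\ge n^6$ then follows from $\pi_r\ge J^{-1/2}$. The other size conditions of Theorem 8 hold in each case below when $J$ is large.

Suppose $t\ge2$ and $u\le112$. Apply Lemma 11 with $\delta=1-\epsilon$, where $\epsilon=\min\{1/2,u/6\}$. Then $\pi_r\ge e^{-2\epsilon(t+1)}\ge e^{-3\epsilon t}\ge J^{-1/2}$. Since $t\le J^{1/13}$, we have $\epsilon n\to\infty$. For large $J$, the loss factor is therefore at least

$$\frac{2}{(2-\epsilon)(1+5/n)}\ge1+\frac\epsilon4\ge1+\frac u{896}.$$

Suppose $t\ge2$ and $u>112$. Let $k\ge4$ be the largest power of two with $7k^2\le u$. Lemma 10 gives $\pi_r\ge2^{-9k^2t/2}\ge J^{-1/2}$. The loss factor is at least

$$\frac{k}{2(1+5/n)}\ge1+\frac k8\ge1+\frac18\sqrt{u/28}.$$

This proves (b).

For (c), apply Lemma 11 with $\delta=1/4$. If $t\le(\ln J)/3$ and $J$ is large, then $4^{-(t+1)}\ge J^{-1/2}$, and the loss factor is at least $(8/5)/(1+5/n)\ge3/2$. $\square$

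## 6 Conclusion

Under complete information, a separate market at each link loses at most a quarter of the aggregate utility [2]. With independent private utilities and one round of bids of polynomial length, separate markets are still asymptotically optimal in the worst case, but the best loss factor grows with the number of links. No choice of payments removes this loss, since it persists when the users are obedient. Interaction removes it, at the rate given in Theorem 1.

Our mechanisms for several rounds rely on the prior and on a public record of all messages. It is open whether the same rates can be achieved in every equilibrium when each link acts alone and reports only a price. It also remains to find the corresponding tradeoff for correlated types, to which our lower bounds apply but our upper bounds do not.
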